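\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Rbb}{\mathbb R}
\newcommand{\Nbb}{\mathbb N}
\newcommand{\Sbb}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\xb}{\mathbf x}
\newcommand{\wb}{\mathbf w}
\newcommand{\db}{\mathbf d}
\newcommand{\eb}{\mathbf e}
\newcommand{\ub}{\mathbf u}
\newcommand{\ab}{\mathbf a}
\newcommand{\one}{\mathbf 1}
\newcommand{\thetab}{\boldsymbol\theta}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\eps}{\varepsilon}
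\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Ent}{Ent}

\title{Which Losses Can Replace the $(0,1)$ Loss?\\ The Worst-Case Error Floor of Multiple-Kernel SVMs on Noisy Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which losses can replace the $(0,1)$ loss in a multiple-kernel support vector machine that learns halfspaces with margin $\gamma$, in arbitrarily high dimension, under random label noise of rate $\eta$. The results concern near-global minimizers and nonnegative, nonincreasing, calibrated losses, convex or not, under mild regularity conditions. Each such loss has an explicit \emph{error floor} $\eps^*$. With Gaussian kernels, a fixed worst-case error below $\eps^*$ requires $\exp(\gamma^{-c})$ samples, even if the kernel weights and the regularization are tuned after seeing the data. For continuous losses, every fixed error between $\eps^*$ and $1/2$ is reached with quasi-polynomially many samples. If $\eps^*=0$, as for the $(0,1)$ loss, polynomially many samples suffice. If $\eps^*>0$, no choice of bounded kernels gives a dimension-free polynomial bound, provided there are no more kernels than samples and the regularization parameter is bounded independently of the dimension. Boundedness of the loss is not enough: the Savage loss has floor $1/2$ once $\eta\ge1/4$.
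\end{abstract}

\section{Introduction}

A support vector machine (SVM) receives examples $(\xb_i,y_i)\in\Rbb^n\times\{-1,1\}$, $i=1,\dots,m$, and predicts with the sign of $\tilde f=f+b$. The function $f$ lies in a reproducing kernel Hilbert space (RKHS), and $(f,b)$ minimizes
\[
\frac12\|f\|^2+C\sum_i\Lcal\big(y_i\tilde f(\xb_i)\big).
\]
\citet{cortes1995} wanted to count margin violations, which corresponds to the $(0,1)$ loss $\Lcal(t)=\one\{t<1\}$. They settled for the hinge loss because it is tractable. Many convex and nonconvex alternatives have followed. They are reviewed by \citet{wang2022}, who returned to the $(0,1)$ loss itself.

\citet{zhu2023} combined the $(0,1)$ loss with multiple kernel learning (MKL), in which the kernel is an optimized convex combination of a given dictionary. They motivate this loss by the unboundedness of the hinge loss. Their experiments, however, show about the same accuracy as the hinge-based SimpleMKL of \citet{rakoto2008}. Consistency does not separate the two losses either, since both give consistent kernel machines \citep{steinwart2005,brooks2011}. It is therefore natural to ask what the $(0,1)$ loss gains, whether any bounded loss gains the same, and whether learning the kernel can make up for a poor loss.

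For convex losses, negative results are known. \citet{long2010} showed that random label noise defeats convex potentials over linear classifiers. The closest work to ours is \citet{daniely2014}. They consider kernel learners whose convex population risk is nearly optimal in an RKHS ball. They prove that such learners need $\exp(\gamma^{-c})$ samples to approximate well the best halfspace with margin $\gamma$ in the agnostic model; an exponential upper bound is due to \citet{shalev2011}. Their proof uses the fact that a small convex risk bounds the $L^1$ norm of the predictor. A bounded loss gives no such control. On the positive side, symmetric losses \citep{ghosh2015} and the more general asymmetric losses \citep{zhou2021} have noise-tolerant population minimizers. These results do not say how many samples a kernel machine needs with any other nonconvex loss, or what error it can reach.

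We answer both questions with one number. Let $\eta$ be the noise rate, and let $H(q)=\inf_t\{(1-q)\Lcal(t)+q\Lcal(-t)\}$. Define the \emph{error floor}
\begin{equation}\label{floor}
\eps^*:=\sup\big\{p\in[0,\tfrac12):\ H\big(\eta+p(1-2\eta)\big)<\eta\sup\Lcal\big\},\qquad \sup\emptyset:=0 .
\end{equation}
Our results hold for the losses of Assumption~\ref{ass} below, for near-global minimizers, and in the worst case over distributions and dimensions.
\begin{itemize}
\item If $\eps^*=0$, then any dictionary containing a Gaussian kernel reaches error $\eps$ with a number of samples polynomial in $1/\gamma$ and $1/\eps$ (Theorem~\ref{thm_poly}). This case includes the $(0,1)$ loss at every noise rate, and its proof is standard margin theory.
\item If the loss is continuous, then Gaussian kernels with a tuned $C$ reach every fixed error in $(\eps^*,1/2)$ with quasi-polynomially many samples (Theorem~\ref{thm_quasi}).
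\item A fixed error below $\eps^*$ requires $\exp(\gamma^{-c})$ samples for all Gaussian dictionaries, all kernel weights and all $C$. The same holds for Lipschitz kernels and bounded $C$ in sufficiently high dimension (Theorem~\ref{thm_lower}).
\item If $\eps^*>0$, then even $m$ arbitrary bounded kernels leave an error of order at least $1/\log m$ at an inverse polylogarithmic margin. Again $C$ is bounded and the dimension is sufficiently high (Theorem~\ref{thm_any}).
\end{itemize}
For convex losses $\eps^*=1/2$, in line with the earlier negative results. The main novelty is the nonconvex case, where the floor can take any value in $[0,1/2]$.

Formula \eqref{floor} has a simple explanation. In high dimension, the machine behaves like a polynomial of degree $O(\log m)$. On a logarithmic scale of distances to the separating hyperplane, such a polynomial is almost always either nearly constant or very large. So the machine has two options. It can ignore the hyperplane, which costs $H(\eta+p(1-2\eta))$ when the smaller class has mass $p$. Or it can be overconfident on both sides, which costs $\eta\sup\Lcal$. The floor is the largest $p$ for which ignoring the hyperplane is cheaper.

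Section~\ref{sec_prob} sets up the problem. Sections~\ref{sec_upper} and~\ref{sec_lower} prove the upper and lower bounds. Section~\ref{sec_ex} computes the floor of common losses, and Section~\ref{sec_conc} concludes.

\subsection*{Notation}

We write $\Nbb_m=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$, and $\Sbb^{n-1}$ is the unit sphere of $\Rbb^n$. The index $i\in\Nbb_m$ runs over examples and $\ell\in\Nbb_L$ over kernels. Logarithms are natural. A kernel is a measurable, symmetric, positive semidefinite function. The constants in $O(\cdot)$ depend only on the fixed data of the statement being proved, and never on $m$, $n$, $\gamma$ or $C$.

\section{Problem Formulation}\label{sec_prob}

\subsection{The MKL Problem with a General Loss}

A \emph{dictionary} is a list of kernels $\kappa_1,\dots,\kappa_L$ on $\Sbb^{n-1}$ with $\kappa_\ell(\xb,\xb)\le1$. The main example is the Gaussian kernel, which on the sphere equals
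\begin{equation}\label{gauss}
\exp\Big(-\frac{\|\xb-\xb'\|^2}{2\sigma^2}\Big)=\sum_{j\ge0}a_j\langle\xb,\xb'\rangle^j,\qquad a_j=\frac{e^{-1/\sigma^2}}{j!\,\sigma^{2j}} .
\end{equation}
Let $\kappa_\db=\sum_\ell d_\ell\kappa_\ell$, and let $\Kcal(\db)$ be its matrix on the sample. We study
\begin{equation}\label{mkl}
\begin{aligned}
\min_{\wb,\,\db,\,b}\quad&\frac12\wb^\top\Kcal(\db)\wb+C\sum_i\Lcal\big(y_i\tilde f(\xb_i)\big)\\
\text{s.t.}\quad&d_\ell\ge0,\quad\sum_\ell d_\ell=1,\quad\tilde f=b+\sum_iw_i\kappa_\db(\cdot,\xb_i).
\end{aligned}
\end{equation}
The $(0,1)$ loss gives the MKL-$L_{0/1}$-SVM, and the hinge loss gives the problem solved by SimpleMKL. By the representer theorem, the infimum is unchanged if $\tilde f-b$ ranges over the whole RKHS of $\kappa_\db$.

The infimum need not be attained. We therefore call a feasible point a \emph{solution} if its objective is at most $1+1/m$ times the infimum. A \emph{$\db$-solution} is defined in the same way with $\db$ held fixed. Every solution is a $\db$-solution for its own $\db$.

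\subsection{Noise Model and Admissible Losses}

Fix $\eta\in(0,1/2)$ throughout. A distribution $P$ on $\Sbb^{n-1}\times\{-1,1\}$ belongs to $\Dcal_n(\gamma)$ if, for some unit vector $\thetab$, two conditions hold. First, $|\langle\thetab,\xb\rangle|\ge\gamma$ almost surely. Second, $y$ is the clean label $h(\xb)=\sign\langle\thetab,\xb\rangle$, flipped independently with probability $\eta$. The sample is i.i.d.\ from $P$, and we measure
\[
\err(\tilde f):=P\big(h(\xb)\tilde f(\xb)\le0\big).
\]
We use the abbreviations
\[
\varphi_q(t)=(1-q)\Lcal(t)+q\Lcal(-t),\quad H(q)=\inf_t\varphi_q(t),\quad \Lcal_\infty=\sup\Lcal,\quad \eta_p=\eta+p(1-2\eta).
\]
The following assumption is in force in all our results.

\begin{assumption}\label{ass}
The loss $\Lcal:\Rbb\to[0,\infty)$ is nonincreasing and right-continuous, and:
\begin{enumerate}
\item[(i)] for some $\vartheta<1$, we have $\Lcal(2t)\le\vartheta\Lcal(t)$ for all large $t$;
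\item[(ii)] there is a finite set $Z$ such that, for every $M$, the function $\min\{\Lcal,M\}$ is Lipschitz on each component of $\Rbb\setminus Z$;
\item[(iii)] $H(q)<\Lcal(0)$ for every $q\in[0,1/2)$.
\end{enumerate}
\end{assumption}

Condition (i) makes the loss decay at least polynomially. For a nonincreasing loss, (iii) is classification calibration in the sense of \citet{bartlett2006}.

For $q\le1/2$, the infimum defining $H(q)$ may be taken over $t\ge0$, where $\varphi_q(t)$ is nondecreasing in $q$. Hence $H$ is nondecreasing on $[0,1/2]$. Letting $t\to\infty$ gives $H(\eta)\le\eta\Lcal_\infty$, and clearly $\varphi_{\eta_p}\le(\eta_p/\eta)\varphi_\eta$. Therefore
\begin{equation}\label{zero}
\eps^*=0\iff H(\eta)=\eta\Lcal_\infty .
\end{equation}
In words, the floor vanishes when infinite confidence is optimal in spite of the noise. This is essentially the asymmetry condition of \citet{zhou2021}, written for margin losses.

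\subsection{Moreau Envelopes of the Loss}

A kernel machine can move its value at each training point separately, at a quadratic cost. In effect, it replaces $\Lcal$ by the Moreau envelope
\[
\Lcal_\tau(t):=\min_v\Big\{\Lcal(v)+\frac{(v-t)^2}{2\tau}\Big\},\qquad\tau>0 .
\]
The value of $\tau$ depends on $C$ and $\db$, so we need estimates that are uniform in $\tau$. Define $\varphi_{q,\tau}$ and $H_\tau$ from $\Lcal_\tau$ as before. The natural units of loss and of length are
\[
U_\tau:=\Lcal_\tau(0),\qquad s_\tau:=1+\sqrt{2\tau U_\tau}.
\]
Three facts follow directly from the definition: $\Lcal_\tau$ is nonincreasing, $\tau\Lcal_\tau$ is nondecreasing in $\tau$, and $\sqrt{2\tau\Lcal_\tau}$ is $1$-Lipschitz. Moreover, for $q\le1/2$ and $\rho=q/(1-q)$, we have $\varphi_{q,\tau}(t)=\rho\,\varphi_{q,\tau}(-t)+(1-\rho)\Lcal_\tau(t)$. Hence
\begin{equation}\label{neg}
\varphi_{q,\tau}(t)\ge H_\tau(q)+(1-\rho)\big(U_\tau-H_\tau(q)\big)\qquad\text{for }t\le0 .
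\end{equation}

\begin{lemma}\label{lem_small}
As $\tau\to0$, we have $U_\tau=\Lcal(0)-O(\sqrt\tau)$ and $H_\tau(q)=H(q)-O(\sqrt\tau)$, uniformly in $q\in[\eta,1/2]$.
\end{lemma}

\begin{proof}
Enlarge $Z$ so that it is symmetric and contains $0$. It suffices to consider points $t$ with $\varphi_{q,\tau}(t)\le\Lcal(0)$. For these, $\Lcal_\tau(\pm t)\le M:=\Lcal(0)/\eta$. So the minimizers $v_\pm$ in the definition of $\Lcal_\tau(\pm t)$ lie within $\delta=\sqrt{2\tau M}$ of $\pm t$.

For small $\tau$, the interval $[t-\delta,t+\delta]$ contains at most one point of $Z$. Let $t'$ be that point, or $t'=t$ if there is none. Monotonicity, right-continuity, and (ii) at level $M+1$ give
\[
\Lcal(\pm t')\le\Lcal(v_\pm)+O(\delta)\le\Lcal_\tau(\pm t)+O(\delta).
\]
Both claims follow, since $\Lcal_\tau\le\Lcal$ and since $t'=0$ when $t=0$.
\end{proof}

Let $\bar\Lcal_\tau:=\min\{\Lcal_\tau,2U_\tau/\eta\}$, and define $\bar\varphi_{q,\tau}$ from this truncated loss. For $q\in[\eta,1/2]$,
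\begin{equation}\label{trunc}
\bar\varphi_{q,\tau}\ge\min\{\varphi_{q,\tau},2U_\tau\}\ge H_\tau(q).
\end{equation}

\begin{lemma}\label{lem_gap}
Let $q\in[\eta,1/2)$ satisfy $H(q)<\eta\Lcal_\infty$. There are constants $0<c_1<c_2$ and $g\in(0,1]$ such that, for every $\tau>0$,
\begin{align}
\bar\varphi_{q,\tau}(t)&\ge H_\tau(q)+gU_\tau\qquad\text{if }t\le c_1s_\tau,\label{gap1}\\
\bar\varphi_{\eta,\tau}(t)&\ge H_\tau(q)+gU_\tau\qquad\text{if }|t|\ge c_2s_\tau.\label{gap2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{trunc} and $H_\tau(q)\le U_\tau$, we may ignore the truncation. Write $U=U_\tau$, $s=s_\tau$ and $\Delta=\Lcal(0)-H(q)>0$, and recall that $U\le\Lcal(0)$. Choose $u\in(0,1]$ with $\Lcal(2u)\ge\Lcal(0)-\Delta/2$. By (i), there is $B$ such that $\Lcal(Bv)\le\Lcal(v)/2$ for all $v\ge2u$.

We first show that $H_\tau(q)\le(1-c)U$ for some $c>0$ independent of $\tau$. Write $U=\Lcal(v)+v^2/(2\tau)$. If $v\le2u$, then $U\ge H(q)+\Delta/2$, which suffices. If $v>2u$, then comparison with $Bv$ gives $U\le U/2+B^2v^2/(2\tau)$. Using $v$ as a competitor in $\Lcal_\tau(\pm t)$ at $t=(1-2q)v$, we obtain
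\[
H_\tau(q)\le U-(1-2q)^2\frac{v^2}{2\tau}\le\Big(1-\frac{(1-2q)^2}{2B^2}\Big)U .
\]

Together with \eqref{neg}, this proves \eqref{gap1} for $t\le0$. For $t>0$, put $\tau_1=u^2/(2\Lcal(0))$ and distinguish two cases.
\begin{itemize}
\item If $\tau\le\tau_1$, then $s\le2$. Also $\Lcal_\tau(t)\ge\min\{\Lcal(2u),u^2/(2\tau)\}\ge H(q)+\Delta/2$ for $|t|\le u$.
\item If $\tau>\tau_1$, then $2\tau U\ge2\tau_1U_{\tau_1}>0$, so $s=O(\sqrt{2\tau U})$. The Lipschitz property gives $\Lcal_\tau(t)\ge(1-O(c_1))U$ for $|t|\le c_1s$.
\end{itemize}
In both cases, \eqref{gap1} holds when $c_1$ and $g$ are small enough.

Finally, if $|t|\ge c_2s$, then
\[
\varphi_{\eta,\tau}(t)\ge\eta\Lcal_\tau(-|t|)\ge\eta\min\Big\{\Lcal(-|t|/2),\frac{t^2}{8\tau}\Big\}\ge\min\Big\{\eta\Lcal(-c_2/2),\frac{\eta c_2^2U}{4}\Big\}.
\]
For large $c_2$, the first term exceeds $H(q)$ and the second exceeds $2U$. This gives \eqref{gap2} after decreasing $g$.
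\end{proof}

\section{Upper Bounds}\label{sec_upper}

In this section $\eps^*<1/2$. The loss is then bounded, and we rescale it so that $\Lcal_\infty=1$. We write $\Rcal(\tilde f)=\E\Lcal(y\tilde f(\xb))$, and $\Rcal_m$ for the corresponding sample average.

Let $\Fcal(B)$ consist of the functions $f+b$ such that $|b|\le2B$ and $f$ has norm at most $B$ in the RKHS of some $\kappa_\db$. Its Rademacher complexity is $O(B\sqrt{\log(2L)/m})$ \citep{cortes2010}. Let $\psi:\Rbb\to[0,1]$ be $\Lambda$-Lipschitz. The standard bound of \citet{bartlett2002} gives, with probability at least $1-1/(2m)$,
\begin{equation}\label{rad}
\sup_{\tilde f\in\Fcal(B)}\Big|\E\psi(y\tilde f(\xb))-\frac1m\sum_i\psi(y_i\tilde f(\xb_i))\Big|=O\Big(\frac{\Lambda B\sqrt{\log(2L)}+\sqrt{\log m}}{\sqrt m}\Big).
\end{equation}

Suppose that $C=B^2/(4m)$, $\Lcal(B)\le\zeta$ and $m\ge1/\zeta$. Comparison with the zero function shows that every solution has norm at most $B$. Clipping its intercept to $[-2B,2B]$ changes no prediction and raises $\Rcal_m$ by at most $\zeta$. We apply this clipping throughout the section. The clipped solution $\tilde f$ lies in $\Fcal(B)$, and
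\begin{equation}\label{compare}
\Rcal_m(\tilde f)\le\Rcal_m(F)+O(\zeta)
\end{equation}
for every $F$ whose squared norm is at most $\zeta B^2$ in the RKHS of some $\kappa_\ell$.

\subsection{Losses with Zero Floor}

\begin{theorem}\label{thm_poly}
Suppose that $\eps^*=0$ and that the dictionary contains a Gaussian kernel of bandwidth $\sigma$. There are constants $A_0,A$, depending only on $\Lcal,\eta,\sigma$, with the following property. For $\gamma,\eps\in(0,1)$ and
\[
m\ge A_0\,\gamma^{-2}\eps^{-A}\log(2L),
\]
there is a value of $C$, independent of $n$ and $P$, such that for every $P\in\Dcal_n(\gamma)$, with probability at least $1-1/m$, every solution has $\err(\tilde f)\le\eps$. For the $(0,1)$ loss one can take $A=5$.
\end{theorem}

\begin{proof}
Let $\zeta$ be a small constant multiple of $\eps$, and choose $T\ge1$ with $\Lcal(T)\le\zeta$. By (i), we can take $T$ polynomial in $1/\zeta$, and $T=1$ for the $(0,1)$ loss. By \eqref{gauss}, the function $F=(T/\gamma)\langle\thetab,\cdot\rangle$ has norm at most $B_0=(T/\gamma)\sigma e^{1/(2\sigma^2)}$, and $B_0\ge T$. Moreover $\Rcal(F)\le\eta+\zeta$.

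Set $B=B_0/\sqrt\zeta$, $C=B^2/(4m)$ and $\tau=\zeta^2$. The minorant $\Lcal_\tau$ of $\Lcal$ is $(\sqrt2/\zeta)$-Lipschitz. Suppose that $m\ge B^2\zeta^{-4}\log(2L)$. Then \eqref{rad}, \eqref{compare}, and Hoeffding's inequality for $F$ give, with probability at least $1-1/m$,
\[
\E\,\varphi_{\eta,\tau}\big(h(\xb)\tilde f(\xb)\big)=\E\Lcal_\tau(y\tilde f(\xb))\le\eta+O(\zeta).
\]
By \eqref{zero}, $H(\eta)=\eta$. Hence Lemma~\ref{lem_small} and \eqref{neg} bound the left side from below by
\[
\eta-O(\zeta)+\frac{1-2\eta}{1-\eta}\big(\Lcal(0)-\eta\big)\err(\tilde f).
\]
Since $\Lcal(0)>\eta$ by (iii), we conclude that $\err(\tilde f)=O(\zeta)$.
\end{proof}

\subsection{Reaching a Positive Floor}

When $\eps^*>0$, comparison with a steep linear function does not give the exact floor. We instead substitute that function only on those level sets of a solution where the solution is poor. This lowers the risk by a constant, so it can happen only a bounded number of times as $C$ grows. A similar counting argument was used for multicalibration by \citet{blasiok2024}.

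\begin{theorem}\label{thm_quasi}
Suppose that $\Lcal$ is continuous and $\eps^*<\eps<1/2$. Fix a finite dictionary of Gaussian kernels. There are $A,J,\gamma_0$, depending only on $\Lcal,\eta,\eps$ and the bandwidths, with the following property. For $\gamma\le\gamma_0$ and
\[
m\ge\exp\big((\log(1/\gamma))^A\big),
\]
there are $C_0,\dots,C_J$, independent of $n$ and $P$, such that the following holds for every $P\in\Dcal_n(\gamma)$ with probability at least $1-1/m$. For at least one $j$, every solution with $C=C_j$ has $\err(\tilde f)<\eps$.
\end{theorem}

\begin{proof}
\emph{Step 1: a strict gap.} The function $H$ is strictly increasing on $[0,1/2)$. Indeed, let $t\in[0,\infty]$ minimize $\varphi_{q'}$, where $q'<1/2$. Then $\varphi_{q'}(t)<\Lcal(0)\le\Lcal(-t)$, so $\Lcal(t)<\Lcal(-t)$. Hence $\varphi_q(t)<\varphi_{q'}(t)$ for $q<q'$.

Fix $\eps_1\in(\eps^*,\eps)$. By \eqref{floor}, the number $g:=H(\eta_{\eps_1})-\eta$ is positive. Let $\zeta$ be the reciprocal of a large integer. Choose $T\ge1$ with $\Lcal(T)\le\zeta$ and $\Lcal(-T)\ge1-\zeta$. The loss is Lipschitz by (ii) and continuity, and the constants in the terms $O(\zeta)$ below depend only on $\Lcal$.

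\emph{Step 2: repairing a predictor.} Suppose that a function $F$ satisfies $P(hF\le\zeta)\ge\eps$. For $k=0,\dots,1/\zeta-1$, consider the grid $(k\zeta^2+\zeta\mathbb Z)\cap[-T-1,T+1]$. The open $\zeta^2/3$-neighborhoods of these grids are disjoint. Fix a grid whose neighborhood $\Gamma$ satisfies $P(F\in\Gamma)\le\zeta$.

This grid cuts $\Rbb$ into cells, namely intervals of length $\zeta$ and two half-lines. On each cell, $\Lcal(v)$ and $\Lcal(-v)$ vary by $O(\zeta)$. Call a cell $I$ \emph{poor} if
\[
p_I:=P(hF\le\zeta\mid F\in I)>\eps_1 .
\]
The poor cells have total probability at least $\eps-\eps_1$.

The conditional risk of $F$ on a poor cell is at least $\eta+g-O(\zeta)$. If $I$ meets $[-\zeta,\zeta]$, this holds because $\Lcal(0)>\eta+g$. Otherwise $p_I$ is the conditional error rate. For any $v\in I$, the conditional risk is then within $O(\zeta)$ of
\[
\varphi_{\eta_{p_I}}(|v|)\ge\varphi_{\eta_{\eps_1}}(|v|)\ge\eta+g .
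\]
On the two half-lines, the conditional risk is at least $\eta-\zeta$ in any case.

Let $\Gamma_1$ be the union of the poor cells and the two half-lines, with $\Gamma$ removed. Let $\Gamma_0$ be the union of the other cells, with $\Gamma$ removed. These sets are closed and disjoint, and $\Gamma_0\subset[-2T,2T]$. There is a polynomial $Q\ge0$ such that $Q\le1/2$ on $\Gamma_0$ and $Q(v)\ge1+|v|$ on $\Gamma_1$. To construct it, square a Weierstrass approximation on $[-4T,4T]$ and add a high even power of $v/(3T)$. Only finitely many pairs $(\Gamma_0,\Gamma_1)$ can occur, so $Q$ comes from a fixed finite list. Define
\begin{equation}\label{repair}
F'(\xb)=F(\xb)+\frac T\gamma\,Q(F(\xb))^{r}\langle\thetab,\xb\rangle,\qquad r=\Big\lceil\log_2\frac{T}{\gamma\zeta}\Big\rceil .
\end{equation}
Where $F\in\Gamma_0$, we have $|F'-F|\le\zeta$. Where $F\in\Gamma_1$, we have $hF'\ge T(1+|F|)-|F|\ge T$, so the conditional risk of $F'$ is at most $\eta+\zeta$. Therefore
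\begin{equation}\label{gain}
\Rcal(F')\le\Rcal(F)-g(\eps-\eps_1)+O(\zeta).
\end{equation}

\emph{Step 3: the norm of the repair.} Let $\Pcal(D)$ be the set of polynomials $\sum_{j\le D}\langle W_j,\xb^{\otimes j}\rangle$ with $\sum_j\|W_j\|\le e^D$, where tensors carry the Euclidean norm. This norm is multiplicative under tensor products. Hence $F\in\Pcal(D)$ with $D\ge1$ implies $F'\in\Pcal(O(D\log(1/\gamma)))$.

For a kernel $\sum_ja_j\langle\xb,\xb'\rangle^j$, the squared RKHS norm of a function is the minimum of $\sum_j\|W_j\|^2/a_j$ over its expansions $\sum_j\langle W_j,\xb^{\otimes j}\rangle$. By \eqref{gauss}, this has two consequences.
\begin{itemize}
\item For large $D$, the members of $\Pcal(D)$ have squared norm at most $e^{D^2}$ in the RKHS of $\kappa_1$.
\item The members of $\Fcal(B)$ have expansions with $\|W_j\|=O(B4^{-j})$. For $B\ge2$, they are therefore uniformly within $\zeta$ of $\Pcal(O(\log B))$.
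\end{itemize}

\emph{Step 4: increasing $C$.} Put
\[
B_0=1/\gamma,\qquad\log B_{j+1}=(\log B_j)^5,\qquad C_j=\frac{B_j^2}{4m},\qquad J=\Big\lceil\frac{3}{g(\eps-\eps_1)}\Big\rceil .
\]
Take $\gamma_0$ small and $A=5^J+1$, so that $m\ge B_J^3$. By \eqref{rad}, with the required probability, $|\Rcal-\Rcal_m|\le\zeta$ on $\Fcal(B_J)$.

Suppose that for every $j\le J$, some solution $\tilde f_j$ with $C=C_j$ has error at least $\eps$. For $j<J$, approximate $\tilde f_j$ within $\zeta$ by some $F\in\Pcal(O(\log B_j))$. Then $P(hF\le\zeta)\ge\eps$, so we can form $F'$ by \eqref{repair}. Its squared norm is at most $\exp(O(\log^4B_j))\le\zeta B_{j+1}^2$. By \eqref{compare} and \eqref{gain}, for small enough $\zeta$,
\[
\Rcal(\tilde f_{j+1})\le\Rcal(F')+O(\zeta)\le\Rcal(\tilde f_j)-g(\eps-\eps_1)/2 .
\]
Summing over $j<J$ contradicts $0\le\Rcal\le1$.
\end{proof}

\section{Lower Bounds}\label{sec_lower}

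From \citet{daniely2014} we take three ideas: placing unbalanced classes close to the hyperplane, averaging a kernel over rotations, and reducing to polynomials. Two further difficulties arise here. The predictor may be huge on a constant fraction of the inputs at little cost. Also, its empirical risk need not be close to its population risk.

\subsection{Reduction to a Low-Dimensional Space}

High-dimensional kernel matrices often resemble a low-rank matrix plus a multiple of the identity \citep{elkaroui2010}. We will arrange for this to hold entrywise.

\begin{definition}
Let $\Xcal$ be finite. Let $V$ be a linear space of functions on $\Xcal$ that contains the constants and has $\dim V\le\sqrt m$. A kernel $G$ on $\Xcal$ is \emph{$(V,\beta)$-flat} if
\[
G(\xb,\xb')=G_V(\xb,\xb')+\lambda(\xb)\one\{\xb=\xb'\}+E(\xb,\xb'),
\]
where $G_V$ is a kernel whose sections $G_V(\cdot,\xb')$ lie in $V$ and, for some $\lambda\ge0$,
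\[
(1-\beta)\lambda\le\lambda(\xb)\le\lambda,\qquad|E(\xb,\xb')|\le m^{-8}(1+\lambda).
\]
\end{definition}

\begin{lemma}\label{lem_flat}
Let $m$ be large and $1/m\le\beta\le\beta_0$, where $\beta_0$ is a small constant depending on $\Lcal,\eta$. Suppose that $P$ is supported on $\Xcal\times\{-1,1\}$, that each $\xb$ has mass at most $m^{-3}$, and that $q:=P(y=-1)\in[\eta,1/2]$. The following holds with probability at least $1-1/m$. Whenever $C\kappa_\db$ is $(V,\beta)$-flat and $\tilde f$ is a $\db$-solution, there are $\tau\ge\beta$ and $F\in V$ such that
\begin{align}
|\tilde f(\xb)-F(\xb)|&=O(s_\tau/m)\quad\text{for all }\xb\in\Xcal\text{ outside the sample},\label{close}\\
\E\bar\Lcal_\tau(yF(\xb))&\le H_\tau(q)+O\big(\sqrt\beta+m^{-1/5}\big)U_\tau .\label{risk}
\end{align}
\end{lemma}

\begin{proof}
The sets $\{yF(\xb)<t\}$, with $F\in V$ and $t\in\Rbb$, have VC dimension at most $\sqrt m+1$. So do the sets $\{yF(\xb)\le t\}$. By the inequality of \citet{vapnik1971} and a union bound over pairs of examples, with probability at least $1-1/m$ the following event occurs. The sample points are distinct, and the empirical frequency of each of these sets is within $m^{-1/5}$ of its probability. In particular, both label frequencies have relative error $O(m^{-1/5})$. We work on this event.

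Divide \eqref{mkl} by $C$ and rescale $\wb$. The kernel becomes $G=C\kappa_\db$, and the objective becomes
\[
\Omega=\tfrac12\|f\|^2+\sum_i\Lcal(y_i\tilde f(\xb_i)),\qquad f=\sum_iw_iG(\cdot,\xb_i).
\]
Put $\tau=\max\{\beta,(1+2m^{-2})\lambda\}$, and let $W$ be the matrix of $G-G_V$ on the sample. If $\lambda\ge m^{-5}$, then $|E|\le2m^{-3}\lambda$, and hence
\begin{equation}\label{sandwich}
\tau_-I\preceq W\preceq\tau I,\qquad\tau_-:=(1-\beta-2m^{-2})\lambda .
\end{equation}

We first claim that
\begin{equation}\label{objup}
\Omega/m\le H_\tau(q)+O\big(\sqrt\beta+m^{-1/5}\big)U_\tau .
\end{equation}
If $\tau=\beta$, compare with constant functions and use Lemma~\ref{lem_small}. If $\tau>\beta$, then \eqref{sandwich} applies. Any vector $\ub\in\Rbb^m$ can then be interpolated with squared norm at most $\|\ub\|^2/\tau_-$. Taking $b=t$, we see that the optimal objective is at most
\[
\sum_i\Lcal_{\tau_-}(y_it)\le\frac{\tau}{\tau_-}\sum_i\Lcal_\tau(y_it)\qquad\text{for every }t .
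\]
Since $\tau/\tau_-=1+O(\beta)$, the claim follows. It implies that $\|f\|^2=O(mU_\tau)$.

\emph{Case 1: $\lambda\ge m^{-5}$.} Let $F=b+\sum_iw_iG_V(\cdot,\xb_i)$. On the sample, $\tilde f-F$ is the vector $W\wb$. By \eqref{sandwich}, $\|f\|^2\ge\wb^\top W\wb\ge\|W\wb\|^2/\tau$. Thus $\Omega\ge\sum_i\Lcal_\tau(y_iF(\xb_i))$. Also $\|\wb\|^2\le\|f\|^2/\tau_-=O(mU_\tau/\lambda)$. Outside the sample we therefore have
\[
|\tilde f-F|\le2m^{-3}\lambda\sqrt m\,\|\wb\|=O\big(m^{-2}\sqrt{\tau U_\tau}\big).
\]

\emph{Case 2: $\lambda<m^{-5}$.} Here $\tau=\beta$ and $|G-G_V|\le2m^{-5}$. Let $\Phi$ be a feature map of $G_V$, and let $D\le\sqrt m$ be the dimension of the span of $\Phi(\Xcal)$. Choose points $\xb'_1,\dots,\xb'_D$ whose features span a parallelepiped of maximal volume. By Cramer's rule,
\[
\Phi(\xb)=\sum_j\alpha_j(\xb)\Phi(\xb'_j)\qquad\text{with }|\alpha_j|\le1 .
\]
Each $\alpha_j$ is linear in $\Phi(\xb)$, and so belongs to $V$. The element $G(\cdot,\xb)-\sum_j\alpha_j(\xb)G(\cdot,\xb_j')$ has squared norm at most $2m^{-5}(D+1)^2$, because the contribution of $G_V$ vanishes. Hence $F=b+\sum_jf(\xb_j')\alpha_j$ satisfies $|\tilde f-F|=O(m^{-3/2})$ on all of $\Xcal$. As $\tau\ge1/m$, it follows that $\Omega\ge\sum_i\Lcal_\tau(y_iF(\xb_i))-O(1/m)$. In this case $U_\tau\ge\Lcal(0)/2$.

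In both cases \eqref{close} holds, and \eqref{objup} gives \eqref{risk} with the sample average in place of the expectation. The function $\bar\Lcal_\tau$ is monotone with values in $[0,2U_\tau/\eta]$. Integrating over its level sets shows that the average and the expectation differ by $O(m^{-1/5})U_\tau$.
\end{proof}

\subsection{Gaussian and Lipschitz Kernels}

The next lemma replaces the $L^1$ estimates that are available for convex losses. It is a polynomial variant of the minimum modulus estimate of \citet{beurling1933}, and we give a direct proof.

\begin{lemma}\label{lem_scale}
Let $F$ be a real polynomial of degree at most $k$, where $k\ge1$. Let $0<\delta\le K$ and $0<r_-<r_+$. There are $r_0\in[0,\infty]$ and a union $\Gamma\subset[r_-,r_+]$ of at most $2k+1$ intervals such that
\[
\int_\Gamma\frac{dr}r\le\log\frac{30kK}\delta+4\log\Big(1+k\log\Big(1+\frac{2r_+}{r_-}\Big)\Big)
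\]
and, for every $r\in[r_-,r_+]\setminus\Gamma$,
\[
|F(\pm r)-F(0)|\le\delta\quad\text{if }r\le r_0,\qquad\qquad|F(\pm r)|>K\quad\text{if }r>r_0 .
\]
\end{lemma}

\begin{proof}
Let $\psi(r)=\sum_j\log|1-r/r_j|$, with at most $k$ positive numbers $r_j$. The set $\Gamma_\psi=\{r\in[r_-,r_+]:\psi(r)\le-1\}$ is a union of at most $2k$ intervals. We claim that
\begin{equation}\label{beur}
\int_{\Gamma_\psi}\frac{dr}r\le4\log\big(1+k\log(1+2r_+/r_-)\big).
\end{equation}
Terms with $r_j<r_-/2$ are nonnegative on $[r_-,r_+]$, so we may delete them. If no term remains, $\Gamma_\psi$ is empty.

Otherwise, $\Psi(z)=1+\sum_j\log(1+z/r_j)$ maps the upper half-plane into itself and is positive on $[0,\infty)$. So $\log\Psi$ is analytic off a ray $(-\infty,-x_0]$ with $x_0>0$. It has finitely many singularities on that ray, all at most logarithmic, and it is $O(\log\log|z|)$ at infinity. Since $\Psi(0)=1$, Cauchy's formula on the slit plane gives
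\[
\log\Psi(r_+)=\frac1\pi\int_0^\infty\arg\Psi(-r+\mathrm i0)\Big(\frac1r-\frac1{r+r_+}\Big)dr .
\]
The argument lies in $[0,\pi]$. Almost everywhere on $\Gamma_\psi$, the real part of $\Psi(-r+\mathrm i0)$ is $1+\psi(r)\le0$, so the argument is at least $\pi/2$. The bracket is at least $1/(2r)$ for $r\le r_+$. This proves \eqref{beur}.

Suppose first that $|F(0)|\ge eK$. Let the $r_j$ be the moduli of the complex zeros of $F$. Then $|F(\pm r)|\ge|F(0)|e^{\psi(r)}$, and we take $r_0=0$ and $\Gamma=\Gamma_\psi$.

Now suppose that $|F(0)|<eK$. If $F$ is constant, take $r_0=\infty$. Otherwise write $F(z)-F(0)=cz^\nu\prod_j(1-z/z_j)$ with $\nu\ge1$, and put $r_j=|z_j|$. Define $r_0$ by
\[
|c|\,r_0^\nu\prod_j(1+r_0/r_j)=\delta .
\]
The assertion for $r\le r_0$ is then immediate. Let $r\ge(30kK/\delta)r_0$. Zeros with $r_j\le kr_0$ satisfy $|1-r/r_j|\ge1+r_0/r_j$. The other zeros satisfy $\prod(1+r_0/r_j)\le e$, and we form $\psi$ from these. For $r\in[r_-,r_+]\setminus\Gamma_\psi$,
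\[
|F(\pm r)-F(0)|\ge\delta\,\frac r{r_0}\,e^{\psi(r)-1}\ge\frac{30K}{e^2}>(1+e)K .
\]
It remains to let $\Gamma$ be the union of $\Gamma_\psi$ and $[r_-,r_+]\cap(r_0,30kKr_0/\delta)$.
\end{proof}

\begin{theorem}\label{thm_lower}
Let $0<\eps<\eps^*$. There are $A$ and $m_0$, depending only on $\Lcal,\eta,\eps$, such that the following holds for every $m\ge m_0$. Suppose that either
\begin{enumerate}
\item[(a)] all kernels in the dictionary are Gaussian, $n>2m^3$, and $\bar C=\infty$; or
\item[(b)] all kernels are $\Lambda$-Lipschitz in each argument and $n\ge(\Lambda\bar C)^2m^{17}\log(2L)$, where $\Lambda,\bar C\in[1,\infty)$.
\end{enumerate}
Then there is $P\in\Dcal_n((\log m)^{-A})$ such that, with probability at least $1-1/m$, simultaneously for all finite $C\le\bar C$ and all $\db$, every $\db$-solution has $\err(\tilde f)>\eps$.
\end{theorem}

Thus, at margin $\gamma$, the machine fails at every sample size from $m_0$ to $\exp(\gamma^{-1/A})$. Case (b) includes the dictionaries of $10(n+1)$ full and per-feature Gaussian kernels that \citet{zhu2023} use for SimpleMKL.

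\begin{proof}
\emph{Step 1: the distribution.} Choose $p\in(\eps,\eps^*)$. Then $q=\eta_p$ satisfies the hypothesis of Lemma~\ref{lem_gap}. Let $\gamma=(\log m)^{-A}$, and take $m^3$ radii in geometric progression from $\gamma$ to $\sqrt\gamma$. For each radius $r$ and each $\xi\in\{r,-r\}$, put into $\Xcal$ the point
\[
\xb=\xi\thetab+\sqrt{1-\xi^2}\,\eb_\xi ,
\]
where $\thetab$ and the vectors $\eb_\xi$ are orthonormal. Give this point mass $(1-p)m^{-3}$ if $\xi>0$, and $pm^{-3}$ if $\xi<0$. Adding the label noise defines $P\in\Dcal_n(\gamma)$, with $P(y=-1)=q$.

Let $V$ be the space of polynomials in $\xi$ of degree at most $k=\lceil8\log m\rceil$. Let $\beta$ be a small constant. We take $m$ so large that $\gamma\le\beta$.

\emph{Step 2: flatness.} Suppose that $\kappa_\db(\xb,\xb')=\sum_ja_j\langle\xb,\xb'\rangle^j$ with $a_j\ge0$, as in case (a). Distinct points of $\Xcal$ have inner product $\xi\xi'$. Therefore $C\kappa_\db$ is $(V,\beta)$-flat, with
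\[
G_V=C\sum_{j\le k}a_j(\xi\xi')^j,\qquad\lambda=C\sum_{j\ge1}a_j,\qquad\lambda(\xb)=C\sum_{j\ge1}a_j(1-\xi^{2j}),
\]
and $|E|\le\gamma^k\lambda\le m^{-8}\lambda$.

In case (b), it suffices to rotate $\Xcal$ so that, on $\Xcal$, every $\kappa_\ell$ is within $m^{-8}/\bar C$ of a kernel of this form. Under Haar measure on $SO(n)$, a $1$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-cnt^2}$, where $c>0$ is absolute \citep[Chapter~5]{meckes2019}. By a union bound, some rotation brings every $\kappa_\ell$ within $O(\Lambda\sqrt{\log(Lm)/n})$ of its rotation average on all pairs of points of $\Xcal$.

By the theorem of \citet{schoenberg1942}, this average equals $\sum_ja_jQ_j(\langle\xb,\xb'\rangle)$, with $a_j\ge0$ and $\sum_ja_j\le1$. Here the $Q_j$ are the normalized Gegenbauer polynomials. They satisfy
\[
Q_j(t)=\E\big(t+\mathrm i\sqrt{1-t^2}\,\omega\big)^j ,
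\]
where $\omega$ is a coordinate of a uniform point of $\Sbb^{n-2}$ \citep[Chapter~2]{atkinson2012}. Let $|t|\le1/4$. The $j$-th power above differs from $t^j$ by at most $j2^{1-j}|\omega|\le|\omega|$ if $|\omega|\le1/4$, and by at most $2\le8|\omega|$ otherwise. So $|Q_j(t)-t^j|\le8/\sqrt{n-1}$. Also $Q_j(1)=1$. The assumption on $n$ now gives the required accuracy.

\emph{Step 3: the risk at each radius.} Take $\tau$ and $F$ from Lemma~\ref{lem_flat}, and write $U=U_\tau$ and $s=s_\tau$. The left side of \eqref{risk} is the average, over the radii, of
\[
\varrho(r)=(1-p)\,\bar\varphi_{\eta,\tau}(F(r))+p\,\bar\varphi_{\eta,\tau}(-F(-r)).
\]
Apply Lemma~\ref{lem_scale} on $[\gamma,\sqrt\gamma]$ with $\delta=\beta s$ and $K=c_2s$. This interval has logarithmic length $(A/2)\log\log m$, while $\int_\Gamma dr/r\le(5+o(1))\log\log m$. Hence at most a fraction $10/A+o(1)$ of the radii lie in $\Gamma$. For these we use $\varrho(r)\ge0\ge H_\tau(q)-U$. The other radii are of two kinds.
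\begin{itemize}
\item If $r>r_0$, then $\varrho(r)\ge H_\tau(q)+gU$ by \eqref{gap2}.
\item If $r\le r_0$, then $\varrho(r)\ge\bar\varphi_{q,\tau}(F(0))-O(\sqrt\beta)U$. Indeed, $\bar\Lcal_\tau$ is $O(\sqrt{U/\tau})$-Lipschitz. Moreover, $\tau U\ge\beta U_\beta\ge\beta\Lcal(0)/2$ implies $\beta s\sqrt{U/\tau}=O(\sqrt\beta)U$.
\end{itemize}

Call a radius \emph{lost} if $r\notin\Gamma$, $r\le r_0$ and $F(0)>c_1s$. By \eqref{trunc}, lost radii satisfy $\varrho(r)\ge H_\tau(q)-O(\sqrt\beta)U$. By the above and \eqref{gap1}, all other radii outside $\Gamma$ satisfy the same bound with $gU$ added. Comparing with \eqref{risk}, we find that the fraction of radii that are not lost is $O(\sqrt\beta+1/A)+o(1)$.

Let $r$ be a lost radius, and suppose that the point with $\xi=-r$ is not in the sample. By \eqref{close}, at this point
\[
\tilde f\ge\big(c_1-\beta-O(1/m)\big)s>0,
\]
so it is misclassified. The sample has mass at most $m^{-2}$. Therefore $\err(\tilde f)\ge p-O(\sqrt\beta+1/A)-o(1)$. This exceeds $\eps$ when we take $\beta$ small, then $A$ large, and then $m_0$ large.
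\end{proof}

\subsection{Arbitrary Bounded Kernels}

A discontinuous kernel need not be close to its rotation average. We obtain symmetry from Ramsey's theorem instead, in the manner of the spreading models of \citet{brunel1974}; see \citet{alon2019} for a related use in learning theory. For a word $v\in\Nbb_T^R$ and a set $I\subset\Nbb_R$, let $v_I$ be the restriction of $v$ to the positions in $I$.

\begin{lemma}\label{lem_ramsey}
For all $R,L,T_0$ and $\delta>0$, there is $T$ with the following property. Given kernels $\kappa_1,\dots,\kappa_L$ on $\Nbb_T^R$ bounded by $1$, there is a box $B_1\times\dots\times B_R$, with $|B_j|=T_0$, on which each $\kappa_\ell$ is within $\delta$ of a kernel
\begin{equation}\label{anova}
\sum_{I\subset\Nbb_R}a_{\ell,I}\one\{v_I=v'_I\},\qquad a_{\ell,I}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that there is a counterexample for every $T$. We use the product Ramsey theorem \citep[Section~5.1]{graham1990}. It states that, given $T_1$ and a number of colors, for large $T$ every coloring of the boxes with sides of size $2$ is constant inside some box with sides of size $T_1$.

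Color each box with sides of size $2$ by the values of all the kernels on it, rounded to multiples of $1/T_1$. Here the points of the box are indexed by choosing the smaller or the larger letter in each position. Take the resulting box and delete the largest letter of each side. On what remains, $\kappa_\ell(v,v')$ is within $1/T_1$ of a function of the pattern $(\sign(v_j'-v_j))_j\in\{-1,0,1\}^R$. Let $T_1\to\infty$ along a subsequence on which these functions converge. The limits are kernels on $\Nbb^R$ that depend only on the pattern. It suffices to show that every such kernel has the form \eqref{anova}.

Let $\Phi$ be its feature map. Single out one position, and write words as $(t,u)$ with $t$ in that position. For fixed $u$, the vectors $\Phi(t,u)$ have equal norms and equal mutual inner products. Their averages over $t\le t_1$ therefore converge, as $t_1\to\infty$, to a vector $\bar\Phi(u)$. Compute $\langle\bar\Phi(u),\bar\Phi(u')\rangle$ by taking the two limits in either order. This shows that the kernel has the same value for $t<t'$ as for $t>t'$. Hence it depends only on the set of positions where the two words agree. M\"obius inversion gives \eqref{anova} with real coefficients $a_I$.

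To see that $a_I\ge0$, evaluate the quadratic form of the kernel on a tensor product of signed measures. Use masses $\pm1/\sqrt2$ on two letters at the positions in $I$, and the uniform distribution on $t$ letters elsewhere. The value is $\sum_{I'\supset I}a_{I'}t^{-|I'\setminus I|}$. It is nonnegative and tends to $a_I$ as $t\to\infty$.
\end{proof}

Kernels of the form \eqref{anova} lead to polynomials on a discrete cube, where Lemma~\ref{lem_scale} does not apply. Our substitute says that the large values of a low-degree polynomial cannot be confined to one parity class. Its proof refines the vanishing-polynomial argument of \citet{aspnes1994}.

\begin{lemma}\label{lem_parity}
Let $N$ be even, and let $\nu$ be the uniform distribution on $\{-1,1\}^N$. Let $X_0,X_1$ be the two level sets of $\prod_jz_j$, in either order. If $F$ has degree at most $k$, where $k+1\le\sqrt N/4$, then for every $K>0$,
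\[
\nu\big(X_0\cap\{|F|\ge K\}\big)\le4\,\nu\big(X_1\cap\{|F|>1\}\big)+4/K^2 .
\]
\end{lemma}

\begin{proof}
Call the two sets in the inequality $Y_0$ and $Y_1$. Let $\Pi$ be the matrix of the orthogonal projection onto the polynomials of degree less than $N/2-k$. Its diagonal entries all equal the probability $\omega$ that a binomial variable with parameters $N$ and $1/2$ is less than $N/2-k$. We have $\omega\ge1/2-(k+1)/\sqrt N\ge1/4$.

Let $\Pi'$ project onto those of these polynomials that vanish on $Y_1$, and put $Q(z)=\Pi'(z,z)$. Then $0\le Q\le\omega$, the function $Q$ vanishes on $Y_1$, and
\[
\sum_z(\omega-Q(z))=\operatorname{tr}(\Pi-\Pi')\le|Y_1| .
\]
Moreover, $Q$ is the sum of the squares of an orthonormal basis of the range of $\Pi'$. So $F^2Q$ has degree less than $N$ and is orthogonal to $\prod_jz_j$. It follows that
\[
K^2\big(\omega|Y_0|-|Y_1|\big)\le\sum_{X_0}F^2Q=\sum_{X_1}F^2Q\le2^N .\qedhere
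\]
\end{proof}

\begin{theorem}\label{thm_any}
Suppose that $\eps^*>0$. There are $c>0$ and $m_0$, depending only on $\Lcal,\eta$, such that for all $m\ge m_0$ and $\bar C<\infty$ there is $n_0$ with the following property. For every $n\ge n_0$ and every dictionary of $L\le m$ kernels on $\Sbb^{n-1}$, there is $P\in\Dcal_n((\log m)^{-45})$ such that, with probability at least $1-1/m$, simultaneously for all $C\le\bar C$ and all $\db$, every $\db$-solution has $\err(\tilde f)\ge c/\log m$.
\end{theorem}

\begin{proof}
\emph{Step 1: the points.} For a large constant $A$, put
\[
N=2\lceil(A\log m)^2\rceil,\qquad R=N(N+1)^{20},\qquad k=\Big\lfloor\frac{\log m}{2\log(N+1)}\Big\rfloor .
\]
Take $T$ from Lemma~\ref{lem_ramsey} for $m$ kernels, $T_0=2^Nm^3$ and $\delta=m^{-8}/\bar C$. Let $n_0=(RT)^2$. We identify a word $v\in\Nbb_T^R$ with the unit vector
\[
\xb=\ub\otimes\ub,\qquad\ub=R^{-1/2}\sum_{j}\eb_{j,v_j},
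\]
where the $\eb_{j,t}$ form an orthonormal basis of $\Rbb^{RT}$. Apply Lemma~\ref{lem_ramsey} to the dictionary restricted to these vectors.

A uniformly random $N$-element set $S\subset\Nbb_R$ contains a given $I$ with $|I|>k$ with probability at most $(N/R)^{k+1}\le m^{-10}$. For each $\ell$, consider the fraction of $\sum_{|I|>k}a_{\ell,I}$ that comes from subsets of $S$, with $0/0=0$. The sum of these $L$ fractions has mean at most $m^{-9}$. So we can fix $S$ such that
\begin{equation}\label{restrict}
\sum_{I\subset S,\ |I|>k}a_{\ell,I}\le m^{-8}\sum_{I\not\subset S}a_{\ell,I}\qquad\text{for all }\ell .
\end{equation}

For $j\in S$, name two letters of $B_j$ as $+1$ and $-1$. For each $z\in\{-1,1\}^S$, put into $\Xcal$ a set of $m^3$ words of the box that equal $z$ on $S$. Since $T_0=2^Nm^3$, we can make any two words of $\Xcal$ differ at every position outside $S$.

Let $V$ be the space of polynomials in $z$ of degree at most $k$. Then $\dim V\le(N+1)^k\le\sqrt m$. In \eqref{anova}, the sets $I\not\subset S$ contribute a multiple of the identity on $\Xcal$. The sets $I\subset S$ with $|I|\le k$ contribute a kernel with sections in $V$. By \eqref{restrict} and the choice of $\delta$, every $C\kappa_\db$ with $C\le\bar C$ is $(V,1/m)$-flat.

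\emph{Step 2: the labels.} Let $M=\{z:\sum_jz_j=0\}$ and $\alpha=\nu(M)\ge1/(2\sqrt N)$. The clean label is $-1$ on $M$ and $+1$ elsewhere. This is a halfspace in $\xb$. Indeed, with $\ab_\pm=\sum_{j\in S}(\eb_{j,+1}\pm\eb_{j,-1})$, we have
\[
\Big(\sum_jz_j\Big)^2-2=\Big\langle R\,\ab_-\otimes\ab_--\frac{2R}{N^2}\,\ab_+\otimes\ab_+,\ \xb\Big\rangle .
\]
The left side has modulus at least $2$, and the normal vector has norm at most $3RN$. So the margin is at least $2/(3RN)\ge(\log m)^{-45}$ for large $m$.

Let $p=c_0\alpha$, where $c_0$ is a small constant. Spread mass $p$ uniformly over the negative points and mass $1-p$ uniformly over the positive points. Adding the label noise defines $P$.

\emph{Step 3: the error.} Take $\tau$ and $F$ from Lemma~\ref{lem_flat}, and write $U=U_\tau$ and $s=s_\tau$. By \eqref{zero}, Lemma~\ref{lem_gap} applies with $q=\eta$. Let $Y=\{z\notin M:F(z)\notin[c_1s,c_2s]\}$. By that lemma and \eqref{trunc}, the left side of \eqref{risk} is at least $H_\tau(\eta)+gU\nu(Y)/2$. On the right side,
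\[
H_\tau(\eta_p)\le(\eta_p/\eta)H_\tau(\eta)\le H_\tau(\eta)+pU/\eta .
\]
Hence $\nu(Y)=O(p+m^{-1/5})$, which is at most $\alpha/16$ for small $c_0$ and large $m$.

Now define
\[
F_1=\Big(\frac{2F-(c_1+c_2)s}{(c_2-c_1)s}\Big)^r,\qquad r=\Big\lceil\frac{\log N}{\log(c_2/(c_2-c_1))}\Big\rceil .
\]
Its degree is $O(\log m)$, with a constant that does not depend on $A$. So Lemma~\ref{lem_parity} applies to it when $A$ is large. We have $|F_1|\le1$ where $F\in[c_1s,c_2s]$, and $|F_1|\ge N$ where $F\le c_1s/2$. The set $M$ lies in one parity class. Therefore
\[
\nu\big(M\cap\{F\le c_1s/2\}\big)\le4\nu(Y)+4/N^2\le\alpha/2 .
\]
By \eqref{close}, $\tilde f$ is positive on at least half of the negative points, apart from those in the sample. Thus $\err(\tilde f)\ge p/2-m^{-2}\ge c/\log m$.
\end{proof}

Call a loss \emph{polynomial at noise rate $\eta$} if the following holds for all $\gamma,\eps\in(0,1)$ and all $m$ exceeding some polynomial in $1/\gamma$ and $1/\eps$. There is $\bar C<\infty$ and, for every $n$, a dictionary of at most $m$ kernels such that, for every $P\in\Dcal_n(\gamma)$, with probability at least $1/2$, there are $C\le\bar C$ and $\db$ for which every $\db$-solution has error at most $\eps$. This definition lets $C$ and $\db$ depend on both the sample and $P$.

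\begin{corollary}
A loss satisfying Assumption~\ref{ass} is polynomial at noise rate $\eta$ if and only if $H(\eta)=\eta\Lcal_\infty$. In that case one Gaussian kernel suffices.
\end{corollary}

\begin{proof}
By \eqref{zero}, sufficiency is Theorem~\ref{thm_poly} with $L=1$. For necessity, take $\gamma=\eps$ and $m=\lceil\eps^{-A}\rceil$, with any fixed $A$. For small $\eps$, we have $(\log m)^{-45}\ge\gamma$ and $c/\log m>\eps$, so Theorem~\ref{thm_any} applies. With probability tending to one, both labels occur in the sample. The infimum in \eqref{mkl} is then positive, so $\db$-solutions exist for all $C$ and $\db$.
\end{proof}

\section{Examples}\label{sec_ex}

Truncating an unbounded loss at height $\mu$ replaces $H(q)$ by $\min\{H(q),\mu q\}$ for $q\le1/2$. With this observation, the entries of Table~\ref{tab} follow from \eqref{floor} by elementary calculation.

\begin{table}[ht]
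\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\toprule
Loss & $\Lcal(t)$ & $H(q)$, $q\le1/2$ & Floor $\eps^*$\\
\midrule
$(0,1)$ & $\one\{t<1\}$ & $q$ & $0$\\
Sigmoid & $(1+e^t)^{-1}$ & $q$ & $0$\\
Ramp & $\min\{(1-t)_+,\mu\}$ & $q\min\{2,\mu\}$ & $\min\big\{\frac12,\frac{\eta(\mu-2)_+}{2(1-2\eta)}\big\}$\\
Truncated squared hinge & $\min\{(1-t)_+^2,\mu\}$ & $\min\{4q(1-q),\mu q\}$ & $\frac12\Big(1-\frac{\sqrt{(1-\mu\eta)_+}}{1-2\eta}\Big)_+$\\
Truncated logistic & $\min\{\log(1+e^{-t}),\mu\}$ & $\min\{\Ent(q),\mu q\}$ & $0$ iff $\mu\eta\le\Ent(\eta)$\\
Savage & $(1+e^{2t})^{-2}$ & $q(1-q)$ & $\frac12\Big(1-\frac{\sqrt{(1-4\eta)_+}}{1-2\eta}\Big)$\\
Hinge & $(1-t)_+$ & $2q$ & $\frac12$\\
\bottomrule
\end{tabular}
\caption{Error floors at noise rate $\eta$. Here $\Ent$ is the binary entropy in nats.}
\label{tab}
\end{table}

\textbf{(a) Unbounded losses.} Every unbounded loss has floor $1/2$, however slowly it grows and whether or not it is convex. On the distributions of Theorem~\ref{thm_lower}, the error of such a machine can be made arbitrarily close to that of random guessing. On the same distributions, the MKL-$L_{0/1}$-SVM with the same fixed Gaussian dictionary reaches any fixed accuracy with $(\log m)^{O(1)}$ samples.

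\textbf{(b) Bounded losses with a positive floor.} The Savage loss was designed for robustness to outliers \citep{masnadi2008}. Its floor is nevertheless positive at every noise rate. It is about $0.127$ at $\eta=0.2$, and it equals $1/2$ for $\eta\ge1/4$.

\textbf{(c) Critical noise rates.} For $2<\mu<4$, the truncated squared hinge loss is polynomial exactly when $\eta\le1-\mu/4$. For the logistic loss truncated at $\mu=2$, the critical rate is about $0.31$. Above these rates, a sufficiently small fixed error requires $\exp(\gamma^{-c})$ samples with Gaussian kernels.

\section{Conclusion}\label{sec_conc}

We have identified the property of the $(0,1)$ loss that makes kernel classification of noisy halfspaces statistically efficient: infinite confidence is optimal at every noise rate. Boundedness does not imply this property, and in the worst case learning the kernel cannot replace it. For continuous losses and Gaussian kernels, \eqref{floor} gives the exact error at which the sample complexity jumps from quasi-polynomial to at least $\exp(\gamma^{-c})$.

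The scope of these results is limited in several ways. They concern near-global minimizers of \eqref{mkl}, with the intercept fitted by the same loss. They say nothing about the cost of computing such minimizers, about other local minimizers, or about recalibrating the output afterwards. The lower bounds use dimensions larger than the sample size. Losses that are not monotone, or are not bounded below as in \citet{rooyen2015}, are not covered.

Three questions remain open. One is whether the constant floor of Theorem~\ref{thm_lower} holds for all bounded kernels, for which we obtain only $c/\log m$. Another is whether Theorem~\ref{thm_quasi} extends to discontinuous losses with $0<\eps^*<1/2$. The last is whether its quasi-polynomial sample size can be made polynomial.

\end{document}
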